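# A Stein Effect in Controlled Multitask Diffusion APA with Long Filters and White Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the controlled multitask diffusion affine projection algorithm (APA) of Gogineni and Chakraborty, a node moves toward a neighbor only when the neighbor's filter has the smaller smoothed error on the node's own data. We ask whether one tuning of this rule can improve every node over non-cooperation, however unrelated the tasks are. We treat one node per cluster, independent white Gaussian regressors, Gaussian noise and step size at most one, as the filter length tends to infinity. For every forgetting factor in (0,1), the answer is yes. Below an explicit regularization strength, every node of every network has a strictly smaller time-averaged steady-state mean square deviation (MSD) than it has alone, for all tasks and noise levels. The reason is that the binary control, once averaged, obeys a James–Stein shrinkage bound. We find a critical strength that is asymptotically exact for small step sizes. At any step size in (0,1], it is also the exact threshold for the limiting dynamics of some network to have an equilibrium that harms all its nodes.**

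***Index Terms*— Multitask network, affine projection algorithm, controlled cooperation, negative transfer, James–Stein shrinkage, high-dimensional limit.**

## I. Introduction

In a multitask adaptive network, neighboring nodes estimate different parameter vectors and exchange their estimates. Cooperation with fixed weights reduces variance, but creates a bias proportional to the task differences [2]. No positive regularization strength is then harmless for all tasks.

Gogineni and Chakraborty [1] addressed this with a binary control variable. A node listens to a neighbor only if the neighbor's filter has recently predicted the node's data better than its own filter has. In their simulations, every node did at least as well as under non-cooperation. Their explanation is that the control switches off in steady state. Their analysis takes the control to be independent of the data and the weights, and leaves its mean unevaluated. It therefore does not show whether the observed node-wise improvement holds for other tasks and networks.

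Related guarantees are of three kinds. Li, Abbas and Koutsoukos [3] compare a similar loss-based filter with non-cooperation, but their analysis selects neighbors by exact expected risks. Duan and Wang [4] and Zhang and Azizan [5] obtain multitask error bounds that never exceed the order of the single-task bound, which leaves a constant-factor loss possible. The closest statistical results are those of Marienwald, Fermanian and Blanchard [6], [7], who improve individual tasks in high dimension, in the spirit of James and Stein [8]. They combine independent sample means once, and their tests become reliable as the dimension grows. The test in [1] never becomes reliable. It also runs in a closed loop, in which a node's own noise returns to it through the network.

We analyze the rule of [1] with its actual noisy test. Throughout, each node is its own cluster, the regressors are independent white Gaussian vectors, the noise is Gaussian, the step size is at most one, and the filter length tends to infinity. The contributions are these.

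1. We compute the probability that the control is on, which is always positive. We derive the limiting network dynamics without assuming that the control is independent of the data.
2. For every forgetting factor in (0,1), we give a range of regularization strengths in which every node strictly beats non-cooperation in time-averaged steady-state MSD. The range does not depend on the network, the tasks or the noise levels. For a zero forgetting factor, arbitrarily weak regularization can be harmful.
3. We identify a critical strength. It is the asymptotic boundary of the node-wise guarantee as the step size tends to zero. At every step size in (0,1], it is the exact boundary for the existence of equilibria that harm a whole network.

Section II describes the model and the control variable. Section III states the performance results, Section IV draws design consequences, and Section V concludes. The main proofs are in the appendices.

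## II. Network Model and the Control Variable

### A. Controlled Multitask Diffusion APA

Node $k\in\{1,\dots,N\}$ observes

$$d_k(n)=\mathbf u_k^T(n)\mathbf w_k^\star+\vartheta_k(n),\qquad \mathbf w_k^\star\in\mathbb R^L. \tag{1}$$

Let $\mathbf U_k(n)=[\mathbf u_k(n),\dots,\mathbf u_k(n-P+1)]$. Let $\mathbf d_k(n)$ and $\boldsymbol\vartheta_k(n)$ collect the corresponding outputs and noise samples, and put $\mathbf e_k(n)=\mathbf d_k(n)-\mathbf U_k^T(n)\mathbf w_k(n)$. Without cluster information, the algorithm of [1] is

$$
\begin{aligned}
\mathbf w_k(n+1)={}&\mathbf w_k(n)+\mu\mathbf U_k(n)\big(\mathbf U_k^T(n)\mathbf U_k(n)\big)^{-1}\mathbf e_k(n)\\
&+\mu\eta\sum_{l}\rho_{kl}\delta_{kl}(n)\big(\mathbf w_l(n)-\mathbf w_k(n)\big).
\end{aligned}\tag{2}
$$

The control variable is $\delta_{kl}(n)=\frac12(1+\operatorname{sgn}S_{kl}(n))$, where

$$
S_{kl}(n)=\gamma S_{kl}(n-1)+(1-\gamma)\Big[\big(d_k(n)-\mathbf u_k^T(n)\mathbf w_k(n)\big)^2-\big(d_k(n)-\mathbf u_k^T(n)\mathbf w_l(n)\big)^2\Big]. \tag{3}
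$$

We start from $\mathbf w_k(0)=\mathbf 0$ and $S_{kl}(-1)=0$. A *network* is any choice of weights $\rho_{kl}\ge0$ with $\rho_{kk}=0$ and $\sum_l\rho_{kl}=1$. Define

$$\mu_P=1-(1-\mu)^P,\qquad \beta=\frac{\mu\eta L}{\mu_P}. \tag{4}$$

The quantity $\mu_P$ will act as an effective step size, and $\beta$ is the ratio of the cooperation rate to the adaptation rate.

*Assumption 1:* The variables $\mathbf u_k(n)\sim\mathcal N(\mathbf 0,\mathbf I_L)$ and $\vartheta_k(n)\sim\mathcal N(0,\sigma_k^2)$, with $\sigma_k>0$, are mutually independent over all $k$ and $n>-P$.

*Assumption 2:* The length $L$ tends to infinity. The network, the noise variances, the inner products of the tasks, $P$, $\mu\in(0,1]$, $\gamma\in[0,1)$ and $\beta\ge0$ stay fixed.

For $L\ge P$ the inverse in (2) exists almost surely, so we omit the diagonal loading used in [1].

The *steady-state MSD* $\xi_k(L)$ is any limit point, as $n\to\infty$, of

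$$\frac1n\sum_{i<n}E\|\mathbf w_k(i)-\mathbf w_k^\star\|^2.$$

Thus time tends to infinity before $L$ does.

### B. Probability That the Control Is On

For given weight vectors, write

$$
\begin{gathered}
\mathbf x_k=\mathbf w_k-\mathbf w_k^\star,\qquad V_k=\|\mathbf x_k\|^2,\qquad s_k^2=\sigma_k^2+V_k,\qquad m_k=\tfrac12\mu_Ps_k^2,\\
\mathbf z_{kl}=\mathbf w_l-\mathbf w_k,\qquad r_{kl}=\|\mathbf z_{kl}\|,\qquad g_{kl}=-\langle\mathbf x_k,\mathbf z_{kl}\rangle .
\end{gathered}
$$

Let $Q,Q'$ be independent copies of $(1-\gamma)\sum_{i\ge0}\gamma^iZ_i^2$, where the $Z_i$ are independent standard normal variables. Set

$$T=\frac{Q-Q'}{\sqrt{QQ'}},\qquad \Psi(\tau)=\Pr(T>\tau),\qquad K(\gamma)=\sup_{\tau>0}\tau^2\Psi(\tau). \tag{5}$$

*Lemma 1:* (a) Hold the weights fixed and run (3) from the infinite past. If $r_{kl}>0$, the control is on with probability

$$p_{kl}=\Psi(\tau_{kl})>0,\qquad \tau_{kl}=\frac{r_{kl}^2-2g_{kl}}{\sqrt{s_k^2r_{kl}^2-g_{kl}^2}}. \tag{6}$$

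(b) For $\gamma=0$ and $\tau>0$, we have $\Psi(\tau)=\pi^{-1}\arctan(2/\tau)$, so $K(0)=\infty$. For $0<\gamma<1$, the supremum in (5) is finite, positive and attained. As $\gamma\to1$,

$$K(\gamma)\sim2c_0(1-\gamma),\qquad c_0=\max_{t>0}t^2\Pr(Z_0>t)\approx0.1657 .$$

*Proof:* See Appendix A. □

When $r_{kl}=0$, put $p_{kl}=1/2$. Define the averaged rates, the averaged pull and its benefit by

$$q_{kl}=\beta\rho_{kl}p_{kl},\qquad q_k=\sum_lq_{kl}\le\beta,\qquad \mathbf f_k=\sum_lq_{kl}\mathbf z_{kl},\qquad G_k=-\langle\mathbf x_k,\mathbf f_k\rangle .$$

The critical strength is

$$\boxed{\ \beta^\star=\frac{\mu_P}{2K(\gamma)}\ } \tag{7}$$

with $\beta^\star=0$ when $\gamma=0$. For $\gamma>0$, write $\kappa=\beta/\beta^\star$.

*Lemma 2:* For $0<\gamma<1$ and arbitrary weight vectors,

$$G_k\ge-\frac{\kappa m_k}{8},\qquad \|\mathbf f_k\|^2\le q_k(\kappa m_k+4G_k). \tag{8}$$

*Proof:* See Appendix A. □

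The link to Stein's phenomenon is visible when $g_{kl}=0$. Then (6) gives $\beta p_{kl}\le\kappa m_k/r_{kl}^2$. In the non-cooperative steady state, $m_k$ equals the MSD. The averaged control is thus bounded by a multiple of the risk divided by the squared distance, which is the form of the James–Stein shrinkage factor [8].

## III. Performance Analysis

### A. Network Global Model

Let $\boldsymbol\Theta$ be the Gram matrix of $\mathbf w_1,\dots,\mathbf w_N,\mathbf w_1^\star,\dots,\mathbf w_N^\star$. The weights enter the scalars of Section II-B only through $\boldsymbol\Theta$. With $\mathbf v_k=\mathbf f_k-\mathbf x_k$, consider the closed system

$$
\begin{aligned}
\tfrac{d}{dt}\langle\mathbf w_j,\mathbf w_k\rangle&=\langle\mathbf v_j,\mathbf w_k\rangle+\langle\mathbf w_j,\mathbf v_k\rangle+2m_k1_{\{j=k\}},\\
\tfrac{d}{dt}\langle\mathbf w_k,\mathbf w_j^\star\rangle&=\langle\mathbf v_k,\mathbf w_j^\star\rangle .
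\end{aligned}\tag{9}
$$

A *steady state* is a stationary random process $\boldsymbol\Theta(t)$, $t\in\mathbb R$, of such Gram matrices, with finite moments and with paths that solve (9). An overbar denotes expectation in a steady state. An *equilibrium* is a constant solution.

*Theorem 1:* Under Assumptions 1 and 2, each moment of $\|\mathbf w_k(n)\|$ is bounded uniformly in $n$ and in sufficiently large $L$. Every limit point of $\xi_k(L)$ as $L\to\infty$ equals $\overline V_k$ for some steady state.

*Proof:* See Appendix B. □

Reducing high-dimensional learning to a few inner products is an established method [9], [10]. Here the proof must also handle data reuse, a discontinuous control with memory, and the infinite time horizon.

From (9), $\dot V_k=2(m_k-V_k-G_k)$. Every steady state therefore satisfies

$$\overline G_k=\overline m_k-\overline V_k=\Big(1-\frac{\mu_P}{2}\Big)\big(\xi_k^{\rm nc}-\overline V_k\big),\qquad \xi_k^{\rm nc}=\frac{\mu_P\sigma_k^2}{2-\mu_P}. \tag{10}$$

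Taking $\beta=0$ shows that $\xi_k^{\rm nc}$ is the limiting MSD of the non-cooperative APA. Cooperation helps node $k$ exactly when $\overline G_k>0$.

We will use a concrete realization of (9). Fix a bounded solution on $\mathbb R$, and read $q_{kl}(t)$ and $m_k(t)$ from it. Let $\mathbf A(t)$ have diagonal entries $1+q_k$ and off-diagonal entries $-q_{kl}$. Choose a unit vector $\mathbf e_0$ orthogonal to the tasks, and independent scalar Brownian motions $B_k$. Solve, from time $-\infty$, the linear equations

$$d\mathbf w_k=\Big(\mathbf w_k^\star-\sum_lA_{kl}(t)\mathbf w_l\Big)dt+\sqrt{2m_k(t)}\,\mathbf e_0\,dB_k. \tag{11}$$

Use the inner product $\langle\mathbf a,\mathbf b\rangle=E_B[\mathbf a^T\mathbf b]$. By Itô's formula, the Gram matrix of (11) solves (9), regarded as a linear system with these prescribed coefficients. The propagator of $-\mathbf A(t)$ from time $s$ to time $t$ is $e^{-(t-s)}$ times a stochastic matrix. Hence that linear system has only one bounded solution, and the Gram matrix of (11) is the given $\boldsymbol\Theta(t)$.

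### B. Node-Level Steady-State MSD

*Theorem 2:* Let Assumptions 1 and 2 hold, with $\beta>0$.

(a) Suppose that $0<\gamma<1$ and

$$\beta(1+2\mu_P)(1+3\beta)^4\le\beta^\star. \tag{12}$$

Then, for every network, all tasks, all noise variances and every node $k$,

$$\limsup_{L\to\infty}\xi_k(L)<\xi_k^{\rm nc}. \tag{13}$$

(b) Fix $0<\gamma<1$, $P$, $\kappa>1$, a network, its noise variances and a node $k$. There are tasks such that, for all sufficiently small $\mu$ and $\beta=\kappa\beta^\star$,

$$\liminf_{L\to\infty}\xi_k(L)>\xi_k^{\rm nc}. \tag{14}$$

(c) Suppose that $\gamma=0$ and $\beta\le3/4$. For every network, all noise variances and every node $k$, there are tasks for which (14) holds.

*Proof:* See Appendix C. □

For fixed $\gamma\in(0,1)$, $P$ and $\kappa<1$, condition (12) holds at $\beta=\kappa\beta^\star$ once $\mu$ is small. Parts (a) and (b) therefore locate the boundary of the node-wise guarantee at $\beta^\star$, including its leading constant, as $\mu\to0$.

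Theorem 2 does not assume that (9) converges to an equilibrium. The filter length needed for the improvement (13) to appear may depend on the network, the tasks and the noise variances.

### C. Equilibria at Larger Step Sizes

At equilibria the conditions are sharper, and $\beta^\star$ has an exact meaning without a small-step limit.

*Theorem 3:* Let $0<\mu\le1$ and $\beta>0$. In (a) and (b), let $0<\gamma<1$.

(a) If $\beta(1+\beta/2)\le\beta^\star$, every equilibrium of every network has $V_k\le\xi_k^{\rm nc}$ for all $k$.

(b) Every equilibrium of every network satisfies

$$\Big(1-\frac{\mu_P}{2}\Big)\sum_k\frac{1+4q_k}{m_k}\big(\xi_k^{\rm nc}-V_k\big)\ \ge\ \Big(1-\frac{\beta}{\beta^\star}\Big)\sum_kq_k. \tag{15}$$

(c) If $0\le\gamma<1$ and $\beta>\beta^\star$, two nodes with equal noise variances and suitable tasks have an equilibrium with $V_k>\xi_k^{\rm nc}$ at both nodes.

Consequently, some network has an equilibrium that harms all its nodes if and only if $\beta>\beta^\star$.

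*Proof:* See Appendix D. □

Theorem 3 makes no claim about the uniqueness or stability of equilibria.

## IV. Design Consequences

The statements in this section are analytical, and no simulations are reported.

*Choice of the regularization strength.* In the parameters of [1], the critical value (7) is

$$\eta^\star=\frac{\mu_P^2}{2\mu LK(\gamma)}\ \sim\ \frac{\mu_P^2}{4c_0\,\mu L(1-\gamma)}\qquad(\gamma\to1), \tag{16}$$

where $1/(4c_0)\approx1.51$. It is inversely proportional to the filter length, and asymptotically proportional to the memory of the control.

*The control stays active.* By (6), every link is used with positive probability. If two filters are equally far from $\mathbf w_k^\star$, then $r_{kl}^2=2g_{kl}$ and $p_{kl}=1/2$, whatever the value of $\gamma$. The protection comes from the decay of $p_{kl}$ with distance. Without memory, this decay is only of order $1/r_{kl}$, which is too slow.

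*The guarantee is compatible with large gains.* By Lemma 1, any given $\beta$ satisfies (12) when $\gamma$ is close enough to one. The next statement shows that such a tuning can give an arbitrarily large improvement when good neighbors exist.

*Corollary 1:* Under the conditions of Theorem 2(a), suppose that all neighbors of $k$ share its task. As their noise variances tend to zero,

$$\limsup_{L\to\infty}\xi_k(L)\le\frac{\xi_k^{\rm nc}}{1+\beta/(2-\mu_P)}+o(1).$$

*Proof:* By (22) in Appendix C, $V_k$ is bounded, and the neighbors satisfy $V_l\le\epsilon^2$ at all times, where $\epsilon\to0$. Thus $g_{kl}=V_k+O(\epsilon)$. Also $r_{kl}^2-2g_{kl}=V_l-V_k$, so $p_{kl}\ge1/2$ whenever $V_k>\epsilon^2$. It follows that $G_k\ge\beta V_k/2-O(\epsilon)$ at all times. Apply (10) and Theorem 1. □

## V. Conclusion

For long filters with independent white Gaussian regressors and one node per cluster, the error comparison of [1] produces a Stein effect. Under (12), it lowers the steady-state MSD of every node with no assumption that the tasks are related. The scalar $K(\gamma)$ determines the critical regularization strength.

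When the step size is not small, the exact boundary of the node-wise guarantee remains open, and we do not claim that the factors in (12) are optimal. Colored or tapped-delay-line regressors and clusters of several nodes are not covered.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Drop the subscripts. With fixed weights, the two prediction errors $X,X'$ in (3) are centered and jointly Gaussian. Since $X-X'=\mathbf u^T\mathbf z$, their covariance matrix $\boldsymbol\Sigma$ satisfies

$$\Sigma_{11}-\Sigma_{22}=2g-r^2,\qquad \det\boldsymbol\Sigma=s^2r^2-g^2\ge\sigma^2r^2 .$$

Diagonalizing gives $X^2-X'^2=\lambda_+Z^2-\lambda_-Z'^2$, where $Z,Z'$ are independent standard normal variables and

$$\lambda_+-\lambda_-=2g-r^2,\qquad \lambda_+\lambda_-=s^2r^2-g^2,\qquad\lambda_\pm>0. \tag{17}$$

Thus $S$ has the law of $\lambda_+Q-\lambda_-Q'$. Because $y-1/y$ is increasing for $y>0$, the event $S>0$ is the event $T>(\lambda_--\lambda_+)/\sqrt{\lambda_+\lambda_-}$. The variable $T$ is symmetric, atomless and unbounded. This proves (a).

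For $\gamma=0$, we have $\sqrt{Q/Q'}=\tan\varphi$ with $\varphi$ uniform on $(0,\pi/2)$. Hence $T=-2\cot2\varphi$, which gives the stated tail.

For $\gamma>0$ and every integer $M\ge1$, $Q$ stochastically dominates $(1-\gamma)\gamma^M\chi_M^2$. Taking $M=9$ gives

$$ET^4\le\big(E(Q-Q')^8\big)^{1/2}EQ^{-4}<\infty .$$

Therefore $\tau^2\Psi(\tau)\le ET^4/\tau^2\to0$ as $\tau\to\infty$, and the supremum is attained.

As $\gamma\to1$, the choice $M=\lceil1/(1-\gamma)\rceil$ keeps $EQ^{-4}$ bounded. The moment inequality for independent centered sums gives $E(Q-Q')^8=O((1-\gamma)^4)$. So $T/\sqrt{2(1-\gamma)}$ has a bounded fourth moment. It converges in law to $\mathcal N(0,1)$ by the central limit theorem, since $Q,Q'\to1$ in probability and $\operatorname{Var}(Q-Q')=4(1-\gamma)/(1+\gamma)$. The distribution functions converge uniformly, and the fourth moment controls large arguments in the supremum. This gives the asymptotic formula. □

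*Lemma 2.* If $r_{kl}^2>2g_{kl}$, then $\tau_{kl}\ge(r_{kl}^2-2g_{kl})/(s_kr_{kl})$. By (5),

$$\sqrt{p_{kl}}\,(r_{kl}^2-2g_{kl})\le\sqrt K\,s_kr_{kl}.$$

This also holds when $r_{kl}^2\le2g_{kl}$. Multiply by $\beta\rho_{kl}\sqrt{p_{kl}}$ and sum over $l$. Put $\Gamma_k=\sum_lq_{kl}r_{kl}^2$. The Cauchy–Schwarz inequality and $\beta Ks_k^2=\kappa m_k$ give

$$\Gamma_k-2G_k\le\sqrt{\kappa m_k\Gamma_k}.$$

Minimizing $\Gamma_k-\sqrt{\kappa m_k\Gamma_k}$ over $\Gamma_k\ge0$ gives the first bound in (8). Bounding the square root by $(\kappa m_k+\Gamma_k)/2$ gives $\Gamma_k\le\kappa m_k+4G_k$. The second bound then follows from $\|\mathbf f_k\|^2\le q_k\Gamma_k$. □

## Appendix B: Proof of Theorem 1

Let $\mathcal F_n$ be generated by the data before time $n$. Put $b=\mu_P\beta$, so that $\mu\eta=b/L$. Write $X=O_*(a)$ if, for each $\nu\ge1$, $(E|X|^\nu)^{1/\nu}\le C_\nu a$ for all sufficiently large $L$, uniformly in $n$. By Hölder's inequality, such bounds multiply.

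Let $\mathbf H_k=(\mathbf U_k^T\mathbf U_k)^{-1}$. Its diagonal entries are reciprocals of $\chi^2_{L-P+1}$ variables, and $\mathbf U_k^T\mathbf U_k/L=\mathbf I_P+O_*(L^{-1/2})$. Hence $L\mathbf H_k=\mathbf I_P+O_*(L^{-1/2})$. Denote the adaptation and cooperation increments in (2) by $\boldsymbol\Delta_k$ and $\mathbf F_k$.

*Step 1: Moments.* Omit $k$ for the moment. Since $\mathbf U^T\mathbf x=\boldsymbol\vartheta-\mathbf e$,

$$\|\mathbf x+\boldsymbol\Delta\|^2=\|\mathbf x\|^2-\mu(2-\mu)\mathbf e^T\mathbf H\mathbf e+2\mu\boldsymbol\vartheta^T\mathbf H\mathbf e,\qquad\|\boldsymbol\Delta\|^2=\mu^2\mathbf e^T\mathbf H\mathbf e .$$

Apply Young's inequality to $2\mu\boldsymbol\vartheta^T\mathbf H\mathbf e$ and to $2\boldsymbol\Delta^T\mathbf F$, spending $\frac\mu4\mathbf e^T\mathbf H\mathbf e$ on each. This gives

$$\|\mathbf x+\boldsymbol\Delta+\mathbf F\|^2\le\|\mathbf x\|^2-\tfrac\mu2\mathbf e^T\mathbf H\mathbf e+4\boldsymbol\vartheta^T\mathbf H\boldsymbol\vartheta+2\mathbf x^T\mathbf F+5\|\mathbf F\|^2 .$$

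For $L\ge5b$, the last two terms sum to at most

$$\frac bL\sum_l\rho_{kl}\delta_{kl}\big(\|\mathbf w_l-\mathbf w_k^\star\|^2-V_k\big).$$

Also $\mathbf e^T\mathbf H\mathbf e\ge\frac12\chi_kV_k-\boldsymbol\vartheta^T\mathbf H\boldsymbol\vartheta$, where $\chi_k$ is the squared cosine between $\mathbf u_k(n)$ and $\mathbf x_k(n)$. If $\mathbf x_k(n)=\mathbf 0$, use any fixed direction. Given $\mathcal F_n$, the variable $\chi_k$ has mean $1/L$ and second moment at most $3/L^2$.

Put $V_{\max}=\max_jV_j(n)$. For each $\epsilon>0$, we have $\|\mathbf w_l-\mathbf w_k^\star\|^2\le(1+\epsilon)V_{\max}+C_\epsilon$. Hence $V_k(n+1)\le V_k'+O_*(1/L)$, where

$$V_k'=\Big(1-\frac\mu4\chi_k\Big)V_k+\frac bL\big(V_{\max}-V_k+\epsilon V_{\max}\big)\ge0.$$

For $\nu\ge2$, convexity gives $\nu V_k^{\nu-1}(V_{\max}-V_k)\le V_{\max}^\nu$. Taylor's formula then yields

$$E\Big[\sum_kV_k'^{\,\nu}\,\Big|\,\mathcal F_n\Big]\le\Big(1-\frac{\nu\mu/4-bN-\nu b\epsilon N}{L}+\frac{C_\nu}{L^2}\Big)\sum_kV_k^\nu .$$

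Take $\epsilon$ small and $\nu$ large. For large $L$, the factor is at most $1-\nu\mu/(8L)$. By Minkowski's inequality, $R_n=(E\sum_kV_k(n)^\nu)^{1/\nu}$ satisfies

$$R_{n+1}\le\Big(1-\frac{\mu}{8L}\Big)R_n+\frac{C_\nu}{L}.$$

Thus $\|\mathbf w_k(n)\|=O_*(1)$ and $\|\mathbf F_k\|=O_*(1/L)$.

*Step 2: Data reuse.* Let $n\ge2P$, and index the entries of $\mathbf e_k(n)$ by $0\le i<P$. Its entry $\varepsilon_k(n)=[\mathbf e_k(n)]_0$ is $O_*(1)$, because $\mathbf u_k(n)$ is independent of $\mathcal F_n$. Since $\mathbf U_k^T\boldsymbol\Delta_k=\mu\mathbf e_k$,

$$[\mathbf e_k(n+1)]_{i+1}=(1-\mu)[\mathbf e_k(n)]_i-\mathbf u_k^T(n-i)\mathbf F_k(n).$$

This identity holds from time zero on. It follows that $[\mathbf e_k(n)]_i=(1-\mu)^i\varepsilon_k(n-i)+O_*(L^{-1/2})$ and $\|\boldsymbol\Delta_k\|=O_*(L^{-1/2})$. With $\alpha_i=1-(1-\mu)^i$, we get

$$\mathbf u_k^T(n-i)\mathbf w_j(n)=\mathbf u_k^T(n-i)\mathbf w_j(n-i)+1_{\{j=k\}}\alpha_i\varepsilon_k(n-i)+O_*(L^{-1/2}).$$

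For $j=k$, this restates the formula for $\mathbf e_k$. For $j\ne k$, it holds because regressors of different nodes have inner products $O_*(L^{1/2})$. The same fact gives $\boldsymbol\Delta_j^T\boldsymbol\Delta_k=O_*(L^{-3/2})$ for $j\ne k$. Up to errors $O_*(L^{-1/2})$, we therefore have

$$L\mathbf w_j^T\boldsymbol\Delta_k=\sum_{i<P}(\alpha_{i+1}-\alpha_i)\,\varepsilon_k(n-i)\big[\mathbf u_k^T(n-i)\mathbf w_j(n-i)+1_{\{j=k\}}\alpha_i\varepsilon_k(n-i)\big], \tag{18}$$

$$L\|\boldsymbol\Delta_k\|^2=\sum_{i<P}(\alpha_{i+1}-\alpha_i)^2\varepsilon_k^2(n-i). \tag{19}$$

Formula (18) also holds with $\mathbf w_j^\star$ in place of $\mathbf w_j$ and without the indicator term. Any product of two increments that involves an $\mathbf F_k$ is $O_*(L^{-3/2})$. Thus

$$\mathbf D(n):=L\big(\boldsymbol\Theta(n+1)-\boldsymbol\Theta(n)\big)=O_*(1).$$

*Step 3: Averaging.* Fix a lag $\ell\ge P$. For $n-\ell\le n'\le n$, the vector $\mathbf w_j(n')-\mathbf w_j(n-\ell)$ has norm $O_*(L^{-1/2})$ and is independent of $\mathbf u_k(n')$. In (18), (19) and the last $\ell+1$ terms of (3), we may therefore freeze the weights at time $n-\ell$. The error is $O_*(L^{-1/2})$, with constants depending on $\ell$.

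With frozen weights, the conditional means of $\varepsilon_k\mathbf u_k^T\mathbf w_j$ and $\varepsilon_k^2$ are $-\langle\mathbf x_k,\mathbf w_j\rangle$ and $s_k^2$. Moreover,

$$\sum_{i<P}(\alpha_{i+1}-\alpha_i)=\mu_P,\qquad\sum_{i<P}\big[2\alpha_i(\alpha_{i+1}-\alpha_i)+(\alpha_{i+1}-\alpha_i)^2\big]=\mu_P^2 .$$

This gives $\mu_P$ times the adaptation terms of (9).

For the control, let $\widetilde S$ be the frozen statistic, completed to the infinite past with independent fictitious data. Then

$$E|S_{kl}(n)-\widetilde S|\le C\gamma^\ell+C_\ell L^{-1/2}.$$

Fix $r_0>0$. When the frozen distance is at least $r_0$, (17) gives $\max\lambda_\pm\ge\sigma_kr_0$. Condition on everything except the first chi-square variable with the larger coefficient. This shows that $\Pr(|\widetilde S|\le y\mid\mathcal F_{n-\ell})\le C\sqrt{y/r_0}$ for $y>0$. On this event, the probability that $S_{kl}(n)$ and $\widetilde S$ have different signs thus vanishes as $L\to\infty$ and then $\ell\to\infty$.

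When the frozen distance is below $r_0$, the control multiplies inner products with $\mathbf z_{kl}$, whose expected contribution is $O(r_0)+o(1)$. Now let $r_0\to0$ and use Lemma 1. Writing (9) as $\dot{\boldsymbol\Theta}=\mathcal V(\boldsymbol\Theta)$, we obtain

$$\lim_{\ell\to\infty}\limsup_{L\to\infty}\sup_{n\ge\ell+2P}E\big\|E[\mathbf D(n)\mid\mathcal F_{n-\ell}]-\mu_P\mathcal V(\boldsymbol\Theta(n-\ell))\big\|=0. \tag{20}$$

The field $\mathcal V$ has at most linear growth. It is also continuous, because $p_{kl}$ is continuous where $r_{kl}>0$ and multiplies terms that vanish with $r_{kl}$.

*Step 4: The stationary limit.* Choose $n_L$ with $n_L/L\to\infty$ such that the time-averaged MSD at $n_L$ is within $1/L$ of $\xi_k(L)$. Choose a time origin uniformly in $\{0,\dots,n_L-1\}$, independently of the data. Interpolate $\boldsymbol\Theta$ linearly, giving each iteration the duration $\mu_P/L$, and hold it constant before iteration $2P$.

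The increments over $[t,t']$ have root mean square at most $C|t'-t|$. Together with Step 1, Kolmogorov's criterion gives tightness on compact time intervals. Every limit is stationary, since $n_L/L\to\infty$.

The variables $\mathbf D(n)-E[\mathbf D(n)\mid\mathcal F_{n-\ell}]$ are uncorrelated at lags exceeding $\ell$. Their sum over $O(L)$ iterations, divided by $L$, has second moment $O(\ell/L)$. By (20) and the continuity of $\mathcal V$, every limit solves the integral form of (9). Step 1 gives finite moments and uniform integrability. Hence $\xi_k(L)\to\overline V_k$ along the chosen subsequence. □

## Appendix C: Proof of Theorem 2

By Theorem 1 and (10), it suffices to determine the sign of $\overline G_k$ in every steady state.

*Bounds on the paths.* For $\gamma>0$, Lemma 2 gives

$$\dot V_j\le2(cs_j^2-V_j),\qquad c=\tfrac12\mu_P(1+\kappa/8). \tag{21}$$

For $\gamma=0$ and $g_{jl}<0$, we have $\tau_{jl}\ge r_{jl}/s_j$. Lemma 1 then gives $p_{jl}|g_{jl}|\le2s_j^2/\pi$. So the differential inequality in (21) holds with $c=\mu_P/2+2\beta/\pi$.

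In each part of the theorem $c<1$, provided that $\mu$ is small in part (b). Integrate from a time tending to $-\infty$ and use stationarity. Almost surely, at all times,

$$V_j\le\frac{c\,\sigma_j^2}{1-c}. \tag{22}$$

The realization (11) is therefore available. Fix $k$ and omit its subscript from $\mathbf x,\mathbf f,V,G,q,m$. We have

$$m_-:=\tfrac12\mu_P\sigma_k^2\ \le\ m\ \le\ m_+:=\frac{m_-}{1-c}.$$

*Separating the node's own noise.* Let $\mathbf y$ solve $d\mathbf y=-\mathbf y\,dt+\sqrt{2m}\,\mathbf e_0\,dB_k$ from time $-\infty$. Put

$$\mathbf h=\mathbf x-\mathbf y,\qquad \phi_j=\|\mathbf y\|^2-\langle\mathbf y,\mathbf w_j\rangle,\qquad J=\overline{\|\mathbf h\|^2}.$$

Then $\dot{\mathbf h}=-\mathbf h+\mathbf f$ and $\frac d{dt}\|\mathbf y\|^2=2m-2\|\mathbf y\|^2$. Itô's formula also gives

$$\dot\phi_j=-2\phi_j+\sum_lq_{jl}(\phi_l-\phi_j)+2m\,1_{\{j\ne k\}}. \tag{23}$$

The propagator of (23) is nonnegative, so $\phi_j\ge0$. The inner products $\langle\mathbf y,\mathbf w_j\rangle$ solve the same system with source $2m1_{\{j=k\}}$, so they are nonnegative too. Hence $\phi_j\le\|\mathbf y\|^2\le m_+$. For $l\ne k$, (23) gives $\dot\phi_l\ge-(2+\beta)\phi_l+2m_-$, and so $\phi_l\ge2m_-/(2+\beta)$.

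All these scalar processes are stationary, bounded and Lipschitz, so their derivatives have mean zero. Averaging (23) at $j=k$ gives $2\overline\phi_k=\overline{\sum_lq_{kl}(\phi_l-\phi_k)}$. Using $q\le\beta$, we obtain

$$\frac{m_-\overline q}{(1+\beta/2)^2}\le2\overline\phi_k\le m_+\overline q. \tag{24}$$

Next, $V=\|\mathbf y\|^2-2\phi_k+\|\mathbf h\|^2$ and $\overline{\|\mathbf y\|^2}=\overline m$. By (10),

$$\overline G=2\overline\phi_k-J. \tag{25}$$

Finally, the equation for $\mathbf h$ gives $J=\overline{\langle\mathbf h,\mathbf f\rangle}$. It also gives $\overline{\langle\mathbf h,\mathbf a\rangle}=\overline{\langle\mathbf f,\mathbf a\rangle}$ for every fixed unit vector $\mathbf a$. The Cauchy–Schwarz inequality yields

$$\big(\overline{\langle\mathbf f,\mathbf a\rangle}\big)^2\le J\le\overline{\|\mathbf f\|^2}. \tag{26}$$

*Part (a).* Suppose that $\overline G\le0$, and let $G^+$ and $G^-$ be the positive and negative parts of $G$. Then $\overline{G^+}\le\overline{G^-}$, and (25) gives $2\overline\phi_k\le J$. Put $Y=\kappa\,\overline{qm}$.

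When $G<0$, Lemma 2 gives $\|\mathbf f\|\le\sqrt{\kappa qm}$ and $G^-\le\kappa m/8$. At such times,

$$G^-=\langle\mathbf h,\mathbf f\rangle+\sum_lq_{kl}(\phi_k-\phi_l)\le\|\mathbf h\|\sqrt{\kappa qm}+q\phi_k .$$

Combine the two bounds on $G^-$, and bound a minimum by a geometric mean:

$$G^-\le\|\mathbf h\|\sqrt{\kappa qm}+\min\{q\phi_k,\kappa m/8\}\le\sqrt{\kappa qm}\,\big(\|\mathbf h\|+\sqrt{\phi_k/8}\big).$$

Averaging and using $\overline\phi_k\le J/2$ gives $\overline{G^-}\le\frac54\sqrt{YJ}$. By (26) and Lemma 2,

$$J\le Y+4\,\overline{qG}\le Y+4\beta\,\overline{G^+}\le Y+5\beta\sqrt{YJ}.$$

Thus $J\le(1+5\beta)^2Y$. With (24), this gives

$$\frac{m_-\overline q}{(1+\beta/2)^2}\le2\overline\phi_k\le J\le(1+5\beta)^2\kappa m_+\overline q .$$

We have $\overline q>0$ by Lemma 1, and $(1+5\beta)(1+\beta/2)\le(1+3\beta)^2$. Condition (12) implies $\kappa\le1$, so

$$\frac{m_+}{m_-}\le\frac{1}{1-9\mu_P/16}<1+2\mu_P .$$

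Therefore $1<\kappa(1+2\mu_P)(1+3\beta)^4$, which contradicts (12). Hence $\overline G>0$.

*Parts (b) and (c).* Take $\mathbf w_k^\star=\mathbf 0$ and $\mathbf w_l^\star=D\mathbf a$ for all $l\ne k$, where $\mathbf a$ is a unit vector. By (24)–(26),

$$\overline G\le m_+\overline q-\big(\overline{\langle\mathbf f,\mathbf a\rangle}\big)^2. \tag{27}$$

The estimates below are uniform in time and over steady states.

For (b), let $\tau_\star$ attain the supremum in (5). Put $p_\star=\Psi(\tau_\star)$ and $D=\tau_\star\sigma_k$. As $\mu\to0$, (22) gives $V_j\to0$ for all $j$. Hence $\mathbf z_{kl}\to D\mathbf a$, $p_{kl}\to p_\star$ and $m_+/m_-\to1$. Since $\beta p_\star D^2=\beta K\sigma_k^2=\kappa m_-$, inequality (27) becomes

$$\overline G\le\beta p_\star m_-\big(1-\kappa+o(1)\big),$$

which is negative for small $\mu$.

For (c), let $D\to\infty$. The bound (22) does not depend on $D$. So $r_{kl}$ and $\langle\mathbf z_{kl},\mathbf a\rangle$ both equal $D+O(1)$, and $g_{kl}=O(D)$. From (6), $\tau_{kl}\to\infty$ and $\tau_{kl}\le D/\sigma_k+O(1)$. Lemma 1(b) now gives

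$$q\to0,\qquad \langle\mathbf f,\mathbf a\rangle\ge\frac{2\beta\sigma_k}{\pi}-o(1).$$

The right side of (27) is negative for large $D$. □

## Appendix D: Proof of Theorem 3

At an equilibrium, (11) has constant coefficients and $V_k+G_k=m_k$. Lemma 2 gives

$$\|\mathbf v_k\|^2=\|\mathbf f_k\|^2+m_k+G_k\le(1+\kappa q_k)m_k+(1+4q_k)G_k. \tag{28}$$

Parts (a) and (b) follow from lower bounds on $\|\mathbf v_k\|^2$.

*Part (a).* Fix $k$. Put $\alpha=\beta/(2+\beta)$ and $\lambda=1+(1-\alpha)q_k$. Let $\mathbf y$ be the stationary solution of

$$d\mathbf y=-\lambda\mathbf y\,dt+\sqrt{2m_k}\,\mathbf e_0\,dB_k,$$

so that $\|\mathbf y\|^2=m_k/\lambda$. The numbers $c_j=\langle\mathbf y,\mathbf w_j\rangle$ are nonnegative and satisfy

$$(1+\lambda)c_j=\sum_lq_{jl}(c_l-c_j)+2m_k1_{\{j=k\}}.$$

If $j$ maximizes $c_j$ among the nodes other than $k$, then $2c_j\le q_{jk}(c_k-c_j)$. Thus $c_l\le\alpha c_k$ for all $l\ne k$. The equation at $j=k$ then gives $2\lambda c_k\le2m_k$.

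Stationarity of $c_k$ also gives $\langle\mathbf y,\mathbf v_k\rangle=\lambda c_k-2m_k\le-m_k$. By the Cauchy–Schwarz inequality, $\|\mathbf v_k\|^2\ge\lambda m_k$. Inserting this in (28), we get

$$(1+4q_k)G_k\ge q_km_k\Big(\frac1{1+\beta/2}-\kappa\Big)\ge0 .$$

Now use (10).

*Part (b).* Let $\mathbf M=\operatorname{diag}(m_1,\dots,m_N)$. Let $\mathbf C$ be the covariance matrix of the $\mathbf e_0$-components in (11). It is positive definite, and

$$\mathbf A\mathbf C+\mathbf C\mathbf A^T=2\mathbf M,\qquad\|\mathbf v_k\|^2=[\mathbf A\mathbf C\mathbf A^T]_{kk}.$$

The first identity gives $\operatorname{Tr}(\mathbf M\mathbf C^{-1})=\operatorname{Tr}\mathbf A$. Consequently,

$$
0\le\operatorname{Tr}\big[\mathbf M^{-1}(\mathbf A-\mathbf M\mathbf C^{-1})\,\mathbf C\,(\mathbf A-\mathbf M\mathbf C^{-1})^T\big]=\sum_k\frac{\|\mathbf v_k\|^2}{m_k}-\sum_k(1+q_k).
$$

This inequality is the known nonnegativity of entropy production for an Ornstein–Uhlenbeck process; see [11]. Combining it with (28) gives

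$$\sum_k\frac{(1+4q_k)G_k}{m_k}\ge(1-\kappa)\sum_kq_k .$$

By (10), this is (15).

*Part (c).* The model is invariant under a common rescaling of the weights, tasks and noise amplitudes. It therefore suffices to construct an equilibrium with $s_1=s_2=1$. Put $m=\mu_P/2$.

Take $q>0$ and $r>0$ with $r^2\ge2m/(1+2q)$. Place the two tasks at distance

$$(1+2q)\sqrt{r^2-\frac{2m}{1+2q}},$$

and solve (11) with $q_{12}=q_{21}=q$ and $m_1=m_2=m$.

The fluctuation of $\mathbf z_{12}$ has variance $2m/(1+2q)$ and is uncorrelated with $\mathbf w_1+\mathbf w_2$. The mean of $\mathbf z_{12}$ is $(\mathbf w_2^\star-\mathbf w_1^\star)/(1+2q)$, and the mean of $\mathbf x_1$ is $q$ times this vector. Hence $\|\mathbf z_{12}\|=r$, and both nodes have

$$g=m-qr^2,\qquad V=m-qg .$$

This is an equilibrium of (9) with noise variance $1-V$, provided that $V<1$ and

$$\beta r^2\,\Psi\Big(\frac{r^2-2g}{\sqrt{r^2-g^2}}\Big)=m-g. \tag{29}$$

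Since $\beta>\beta^\star$, there is $r_1>0$ with $\beta r_1^2\Psi(r_1)>m$. Choose $r_0\in(0,r_1)$ with $\beta r_0^2<m$. Fix $g<0$ close to zero, and put $q=(m-g)/r^2$ for $r\in[r_0,r_1]$.

On this interval, $r^2>m/q>2m/(1+2q)$. For small $|g|$, we also have $r^2>g^2$ and $V<1$. The left side of (29) is smaller than the right side at $r_0$, and larger at $r_1$. By continuity, (29) has a solution. At this equilibrium $G_1=G_2=qg<0$, so (10) gives $V_k>\xi_k^{\rm nc}$ at both nodes. □
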